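# Low Rank Saves at Most a Factor of Two in Saddle-Point Escape

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon has been claimed to escape flat, noisy saddle points in dimension-free time by exploiting the low rank of the negative-curvature direction. We determine how much low rank can help any optimizer. Consider $d\times d$ weights, an escape direction of rank at most $r$, isotropic Gaussian gradient noise, and signal-to-noise ratio $\chi$. The time needed to leave the Frobenius neighborhood of the saddle along the negative curvature has a sharp threshold,
$$T_*=\frac{\log (rd)}{\log(1+\chi)}.$$
Before $(1-\varepsilon)T_*$ steps, every adaptive method can only exit almost orthogonally to the escape direction. SGD with weight decay and at most one truncated SVD succeeds by $(1+\varepsilon)T_*$, and omitting the SVD costs at most a factor of two. For noise of bounded operator norm, every optimizer therefore needs order $D^{1/2}\log D$ steps, where $D=d^2$. The lower bound combines a matrix supermartingale for the posterior with a cavity argument.

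## 1 Introduction

Training a large network requires passing saddle points whose negative curvature is weak compared with the gradient noise. With exact gradients, a random perturbation gives escape at a polylogarithmic cost in the dimension [9]. With noisy gradients, one useful direction competes with noise in all the others. Matrix optimizers such as Muon [10] suggest a remedy, since a low-rank signal can be visible in the spectrum of a matrix while invisible in each entry.

Long, Gu and Xie [12] develop this idea for an incoherent low-rank signal, noise of bounded operator norm, and a Frobenius ball around the saddle. They argue that AdamW needs $\Omega(D^{1/2})$ steps to follow the signal without first being carried out of the ball by noise. They claim that Muon locks onto the signal and exits along it in dimension-free time.

We ask how large such a separation can be if the matrix optimizer is arbitrary. A rank-one direction has about $2d$ parameters instead of $d^2$, so one might hope to gain a factor of order $d$. The true gain is a factor of two.

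**Our Contributions.**

**(1) A Lower Bound for Every Optimizer and Every Rank (Theorem 1).** An exit before $(1-\varepsilon)T_*$ steps has vanishing alignment with the negative curvature. In the normalization of [12], this puts Muon above the lower bound stated there for AdamW.

**(2) A Matching Algorithm (Theorem 2).** The leading constant is attained at every rank. For $r=d^{\varrho}$, the best possible speedup over tuned SGD with weight decay is $2/(1+\varrho)$.

**(3) The Boundary of Dimension-Free Escape (Corollary 2).** The authors of [12] ask whether the variance ratio $\kappa$ along the escape direction can hide a dependence on dimension. Unless the gradients are almost noiseless, aligned escape in bounded time requires $\kappa\ge(rd)^{1-o(1)}$, and $\kappa\gg rd$ suffices.

## 2 Related Work

**Adaptive Query Lower Bounds.** Simchowitz, El Alaoui and Recht [18] prove logarithmic lower bounds for finding an eigenvector from exact matrix-vector products. Rajaraman et al. [17] bound the burn-in time of ridge bandits. We take from these works the plan of bounding each query's overlap by the information collected so far, and from [18] the truncation of likelihood ratios. Their hidden directions have no matrix structure. Kacham and Woodruff [11] treat a planted low-rank matrix under adaptive linear measurements and bound the number of rounds, without a sharp constant. None of these results determines the effect of rank on escape time.

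**Muon under Gradient Noise.** Paquette et al. [16] find that tuned Muon and SignSGD differ by a constant factor on isotropic least squares. Xie [21] shows that the mean polar update is a scaled gradient step when the signal is small. These results concern particular algorithms. The lower bounds in [8, 19] concern first-order stationarity over worst-case function classes. Noise aligned with negative curvature was proposed as a route to dimension-free escape in [5].

**Spiked Models and Posterior Dynamics.** The scale $rd$ is the spectral threshold for a rank-$r$ spike [4]. Our algorithm is a linearized Oja iteration [15]. Search times of order $D\log D$ are familiar for online SGD [3]. The proofs borrow the second-moment method for spiked models [14], the covariance evolution of stochastic localization [7], the trace-exponential potential [20], and the cavity idea [13].

## 3 Theoretical Results

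Section 3.1 gives the model and the results, and Section 3.2 outlines the arguments. Complete proofs are in the appendices.

### 3.1 Main Theoretical Guarantees

**Assumption 1 (Local Geometry and Noise).** Let $\theta\in\mathbb R^{d\times d}$ have $\|\theta\|_F=1$ and rank at most $r\le d$. On the ball $\|W\|_F\le r_0$ the loss is $-\frac\lambda2\langle W,\theta\rangle^2$, and the stochastic gradient at step $t$ is
$$G_t=-\lambda\langle W_t,\theta\rangle\theta+\sigma\big(Z_t+\sqrt\kappa\,\xi_t\theta\big).\tag{1}$$
The entries of the $Z_t$ and the scalars $\xi_t$ are independent standard Gaussians. The main case is $\kappa=0$. Put $D=d^2$ and
$$\chi=\frac{\lambda^2r_0^2}{\sigma^2D},\qquad T_*=\frac{\log(rd)}{\log(1+\chi)}.$$
All parameters may depend on $d\to\infty$. We assume $\chi\ge d^{-O(1)}$ and $\log(1+\chi)=o(\log d)$. The last condition says exactly that $T_*\to\infty$.

An *optimizer* chooses $W_t$ as any measurable function of $G_0,\dots,G_{t-1}$ and a random seed. It may know every parameter except $\theta$.

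**Definition 1 (Escape Time and Alignment).** As in [12], let $\tau_{\rm esc}=\inf\{t:\|W_t\|_F\ge r_0\}$. The alignment of the exit is
$$\mathrm{al}=|\langle W_{\tau_{\rm esc}},\theta\rangle|\,/\,\|W_{\tau_{\rm esc}}\|_F .$$
The boundary point in the exit direction realizes the fraction $\mathrm{al}^2$ of the available loss decrease.

**Theorem 1 (Universal Dimensional Trapping).** Fix $\varepsilon\in(0,1)$ and $\gamma\in[0,1)$. Let the integer $T\ge 0$ satisfy
$$T\le(1-\gamma-\varepsilon)T_*,\qquad \kappa T\le(rd)^\gamma .$$
For every optimizer there is a $\theta$ as in Assumption 1 such that
$$\mathbb P\big(\tau_{\rm esc}\le T\ \text{ and }\ \mathrm{al}\ge d^{-\varepsilon/30}\big)=o(1),$$
uniformly over optimizers. The singular vectors of $\theta$ can be taken incoherent: $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le C(r+\log d)/d$. When $\kappa=0$, the conclusion holds for every $T\le(1-\varepsilon)T_*$.

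> **Algorithm 1 (SGD with Weight Decay and an Optional Spectral Step).**
> 1. Set $R^2=1/(1+\varepsilon/2)$ and $\bar\chi=R^2\chi$. Draw $W_0$ with independent $N(0,R^2r_0^2/D)$ entries.
> 2. Iterate $W_{t+1}=(1+\bar\chi)^{-1/2}\big(W_t-(\bar\chi/\lambda)G_t\big)$.
> 3. *Optional.* At the first $t$ with $(1+\bar\chi)^t\ge rd\log d$, move instead to the best rank-$r$ approximation of $W_t$, rescaled to norm $r_0$.

**Theorem 2 (Matching Escape Guarantees).** Fix $\varepsilon\in(0,1)$. For every $\theta$, each of the following holds with probability $1-o(1)$.

**(a)** Without step 3, Algorithm 1 has $\tau_{\rm esc}\le\lceil(1+\varepsilon)\log D/\log(1+\chi)\rceil$ and $\mathrm{al}^2\ge\varepsilon/6$. This part needs no upper bound on $\chi$.

**(b)** With step 3, if $\kappa=0$ and $r\le d^{1-\varepsilon}$, then $\tau_{\rm esc}\le(1+\varepsilon)T_*$ and $\mathrm{al}=1-o(1)$.

**(c)** If $\kappa/(rd)\to\infty$, the best rank-$r$ approximation of one gradient at $W=0$ has alignment $1-o(1)$.

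For $r>d^{1-\varepsilon}$, the time in (a) is already $(1+O(\varepsilon))T_*$. Hence, for $\kappa=0$ and every rank, $T_*$ is the sharp threshold for an exit with constant alignment. Since $\log D\le2\log(rd)$, no optimizer improves on (a) by more than a factor of two.

**Corollary 1 (Muon Shares the Dimensional Trap).** Fix $\lambda,r_0,B>0$, and take $r=1$, $\kappa=0$ and $\sigma=B/(3\sqrt d)$. Each noise matrix then has operator norm at most $B$ with probability at least $1-e^{-d/2}$, and
$$T_*=(1+o(1))\frac{B^2}{18\lambda^2r_0^2}\,D^{1/2}\log D .$$
For Muon started at the saddle, the conclusion of Theorem 1 holds for *every* rank-one $\theta$, with any learning rates, momentum and Newton–Schulz coefficients.

**Corollary 2 (When Escape Is Dimension-Free).** Fix $c\in(0,1)$. Under Assumption 1 with $\kappa\le(rd)^{1-c}$, no optimizer achieves constant alignment in bounded time with constant probability for all $\theta$. Such an escape is possible if $\kappa/(rd)\to\infty$, or if $\chi\ge d^c$.

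**Remark 1 (Relation to the Dimension-Free Claim).** The instance in Corollary 1 has the low rank, incoherence and noise bounds assumed in [12]. Muon can leave the ball quickly by taking long steps, as it does even when $\lambda=0$. Corollary 1 refutes the assertion in Theorem 2 of [12] that this quick exit follows the signal.

**Remark 2 (Heteroskedastic Noise).** Theorem 1 also holds when $\sigma Z_t$ is replaced by independent Gaussian entries with any fixed variance profile bounded below by $\sigma^2$. The optimizer could add the excess noise itself.

### 3.2 Technical Overview

Take $\kappa=0$ and rescale so that $r_0=1$ and the noise has unit variance. Let $X_t=d\langle W_t,\theta\rangle$. The signal energy received before step $t$ satisfies $A_{t+1}=A_t+\chi X_t^2$. We show that essentially $X_t^2\le(1+o(1))A_t$ until $A_t$ approaches $rd$. The energy therefore needs $T_*$ steps to get there.

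**The Obstacle: Exponential Tails.** For an unstructured direction, the overlap has Gaussian tails and the inequality follows from a change of measure. For $\theta=uv^\top$, the overlap with a rank-one query has exponential tails. The same argument then gives only $X_t^2\lesssim A_t^2$. For small $\chi$ this recursion blows up after $O(1/\chi)$ steps, which loses the entire logarithm.

**Pathway I: Rank One.** We prove that the optimizer learns much less about $u$ alone than about $uv^\top$. Quadratic forms in $u$ fluctuate in mean square by at most about $1+A^{3/2}/\sqrt d$ times their prior variance. This factor is much smaller than $A$ throughout $1\ll A\ll d$. The gap lets us split each query by singular value. The large singular values contribute negligibly, and the small ones obey the Gaussian bound.

**Pathway II: Polynomial Rank.** Once the energy exceeds $d$, the signal is detectable and the second-moment bound behind Pathway I fails. We instead remove one rank-one component from the feedback loop, replacing its effect on the signal amplitude by its posterior mean. Its posterior becomes an explicit linear tilt, and the replacement costs only a bounded likelihood ratio in $L^2$.

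## 4 Comparison with Reported Experiments

We ran no experiments. The synthetic experiments of [12] use model (1) with $r=1$, $256\le d\le8192$ and $\kappa\in\{10^2,10^4\}$. They report a pre-locking, diffusive regime at the first value and immediate locking at the second. These values lie on opposite sides of $\kappa=d$ over the whole range, which is consistent with Corollary 2. Their metric is $\tau_{\rm esc}$, which does not distinguish an aligned exit from one caused by noise.

## 5 Limitations and Open Problems

**Locality.** We use the Frobenius neighborhood of [12] and say nothing about what follows an unaligned exit. If the quadratic model holds on a larger ball, the theorems apply with that radius.

**Shape and Noise.** The sharp constant is proved for square matrices and isotropic Gaussian noise. For $\kappa>0$ we locate the boundary of dimension-free escape, but not the exact time below it.

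**Tuning.** Algorithm 1 uses $\lambda$ and $\sigma$. We do not determine the cost of adapting to them.

## 6 Conclusion

Low rank helps only once the collected signal is strong enough to appear in the spectrum. Until then, no optimizer amplifies it faster than SGD with weight decay. The signal grows exponentially, so reaching energy $rd$ takes at least half as long as reaching $d^2$. Any larger advantage of Muon in practice must come from features absent from this model.

## References

[1] S. Aida, D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[3] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

[4] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

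[5] H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[8] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560.

[9] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

[10] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[11] P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

[12] Y. Long, Y. Gu, Z. Xie. Dimension-free saddle-point escape in Muon. arXiv:2605.09331.

[13] M. Mézard, G. Parisi, M. Virasoro. *Spin Glass Theory and Beyond.* World Scientific, 1987.

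[14] A. Montanari, D. Reichman, O. Zeitouni. On the limitation of spectral methods. *NeurIPS*, 2015.

[15] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.

[16] E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552.

[17] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[18] M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity. arXiv:1704.04548. See also arXiv:1804.01221.

[19] H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906.

[20] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[21] X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861.

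## A Normalization and Supporting Lemmas

Divide the iterates by $r_0$. Replace the exit point by its normalization and all later iterates by zero, so that $\|W_t\|_F\le1$ always. It suffices to bound $\max_{t\le T}|\langle W_t,\theta\rangle|$.

Up to a sign change of the noise, the observations $Y_t=-G_t/\sigma$ are
$$Y_t=a_t\theta+Z_t,\qquad a_t=\sqrt\chi\,X_t+b_t,\qquad X_t=d\langle W_t,\theta\rangle,\qquad b_t=\sqrt\kappa\,\xi_t .$$
Put $A_t=\sum_{l<t}a_l^2$. Condition on the seed and on $(b_t)$. By Markov's inequality we may assume $\sum_{t<T}b_t^2\le(rd)^\gamma\log d$. Assumption 1 gives
$$T\le T_*\le d^{O(1)},\qquad \chi T_*=d^{o(1)}.\tag{2}$$

We draw $\theta$ from the law $\pi_n$ of $n^{-1/2}UV^\top$, where $U,V$ are independent uniform orthonormal $n$-frames in $\mathbb R^d$. Write $\mathbb P$ for the resulting joint law. Write $\mathbb Q$ for the law under which the $Y_t$ are standard Gaussian and independent of $\theta$.

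"W.h.p." means with probability $1-o(1)$. "With overwhelming probability" means with probability $1-O(d^{-k})$ for every $k$. All estimates are uniform over optimizers, and the exponents $0<\alpha<\beta$ are fixed.

**Lemma 1 (Change of Measure).** For $t\le T$, let $\zeta_t$ be a function of $(\theta,Y_0,\dots,Y_{t-1})$. Suppose that $\mathbb Q(|\zeta_t|\ge z)\le2e^{-(1-o(1))z^2/2}$, uniformly in $t$ and $z^2\le2d^\beta$. Then, w.h.p. under $\mathbb P$,
$$\zeta_t^2\le(1+o(1))\max(A_t,d^\alpha)\quad\text{for all }t\le T\text{ with }A_t\le d^\beta .$$

*Proof.* Choose $\delta\to0$ with $\delta\ge1/\log d$ such that the tail is at most $2e^{-z^2/(2+2\delta)}$. Under $\mathbb P$, the log-likelihood ratio at time $t$ is $A_t/2+\sum_{l<t}a_l\langle\theta,Z_l\rangle$. By Ville's inequality, with probability at least $1-1/d$ it is at most $(1+\delta)A_t/2+\log^2d$ for all $t$.

For an integer $k\in[d^\alpha,d^\beta+1]$, the intersection of this event with $\{A_t\le k,\ \zeta_t^2\ge(1+\delta)^3k\}$ has probability at most
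$$e^{(1+\delta)k/2+\log^2d}\cdot2e^{-(1+\delta)^2k/2}\le2e^{\log^2d-\delta d^\alpha/2}.$$
Take a union bound over the polynomially many pairs $(t,k)$, and use $k=\lceil\max(A_t,d^\alpha)\rceil$. ∎

**Definition 2 (Slow Interval).** The interval $[\alpha,\beta]$ is *slow* if w.h.p. there are $g_t,h_t\ge0$ with $\sum_{t<T}g_t=o(T_*)$ and $\chi\sum_{t<T}h_t\le d^\alpha$ such that
$$X_t^2\le(1+g_t)\max(A_t,d^\alpha)+h_t\quad\text{for all }t<T\text{ with }A_t\le d^\beta .$$

**Lemma 2 (Crossing Time).** Let $[\alpha_j,\beta_j]$, $j\le J$, be a fixed family of slow intervals with $\beta_j\le\alpha_{j+1}$. Suppose that $\sum_{t<T}b_t^2\le d^{\alpha_1}/\log^2d$. Then w.h.p., $A_T\ge d^{\beta_J}$ implies
$$T\log(1+\chi)\ge\Big(\sum_j(\beta_j-\alpha_j)-o(1)\Big)\log d .$$

*Proof.* Fix $j$, and let $\ell_t$ be $\log A_t$ clipped to $[\alpha_j\log d,\beta_j\log d]$. We use
$$a_t^2\le(1+1/\log d)\chi X_t^2+(1+\log d)b_t^2$$
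and the inequality $\log(1+c\chi+y)\le c\log(1+\chi)+y$ for $c\ge1$, $y\ge0$. If $\ell_{t+1}>\ell_t$, then $A_t\le d^{\beta_j}$, and
$$\ell_{t+1}-\ell_t\le\log\Big(1+\frac{a_t^2}{\max(A_t,d^{\alpha_j})}\Big)\le(1+o(1))(1+g_t)\log(1+\chi)+\frac{2\chi h_t+(1+\log d)b_t^2}{d^{\alpha_j}} .$$
Let $n_j$ count these steps. If $A_T\ge d^{\beta_J}$, summing over them gives
$$(\beta_j-\alpha_j)\log d\le n_j\log(1+\chi)+o(\log d).$$
Since $A_t$ is nondecreasing, $\sum_jn_j\le T+J$. Sum over $j$ and use $\log(1+\chi)=o(\log d)$. ∎

## B Rank One: Flatness of the Posterior

Here $\theta=uv^\top\sim\pi_1$.

**Lemma 3 (Quadratic Forms Stay Concentrated).** Let $\beta<1$ and $\Gamma=C(1+d^{(3\beta-1)/2}\log^2d)$ for a large constant $C$. On an extension of the probability space there is an event $\mathcal G$ of probability $1-o(1)$ with the following property. For every $t\le T$ and every symmetric $S=S(Y_0,\dots,Y_{t-1})$ with $\|S\|_F\le1$,
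$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbf 1_{\{A_t\le d^\beta\}}\,(d\,u^\top Su-\operatorname{tr}S)^2\big]\le\Gamma .$$
The same bound holds for $v$.

*Proof.* **Step 1: Capping the Energy.** Put $\bar A=d^\beta$. Under $\mathbb Q$, realize $Y_t=\mathsf B_{t+1}-\mathsf B_t$ for a standard Brownian motion $\mathsf B$ in $\mathbb R^{D}$. For each $\theta$ and $s\in[t,t+1)$, let $\bar a_s=a_t\mathbf 1_{\{A_{t+1}\le\bar A\}}$. This is determined by $\theta$ and the path up to time $t$. Define
$$I_s=\int_0^s\bar a^2\le\bar A,\qquad L_s(\theta)=\exp\Big(\int_0^s\bar a\,\langle\theta,d\mathsf B\rangle-\frac{I_s}2\Big).$$
By Girsanov's theorem, $Y_t=\bar a_t\theta+Z_t$ under $\bar{\mathbb P}=L_T\cdot\mathbb Q$. Drive the true process with the same $\theta$ and $Z_t$. The two processes then share $Y_0,\dots,Y_{t-1}$ whenever $A_t\le\bar A$. It therefore suffices to prove the bound under $\bar{\mathbb P}$, without the indicator of $\{A_t\le d^\beta\}$.

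Let $\theta'=u'v'^\top$ be an independent copy of $\theta$, and put $\rho=\langle u,u'\rangle\langle v,v'\rangle$. The product $L_T(\theta)L_T(\theta')$ is an exponential martingale times $\exp(\rho\int\bar a\bar a')$. For fixed $\theta,\theta'$ this gives
$$\mathbb E_{\mathbb Q}\,L_T(\theta)L_T(\theta')\le e^{\bar A|\rho|}.\tag{3}$$
The spherical moments satisfy $\mathbb E\langle u,u'\rangle^{2k}\le(2k-1)!!\,d^{-k}$. Also $2|\rho|\le\langle u,u'\rangle^2+\langle v,v'\rangle^2$. Hence
$$\mathbb E\,e^{2\bar A|\rho|}\le(1-2\bar A/d)^{-1}=O(1).\tag{4}$$

**Step 2: An Auxiliary Moment Matrix.** View $\phi=uu^\top-I/d$ and $\theta$ as vectors in $\mathbb R^D$. Note that $\langle\phi,\phi'\rangle=\langle u,u'\rangle^2-1/d$. Define the $\mathbb Q$-martingale
$$N_s=\int L_s\,(\phi\otimes\theta)(\phi\otimes\theta)^\top\,d\pi_1 .$$
We have $N_0=\mathbb E[(\phi\otimes u)(\phi\otimes u)^\top]\otimes I/d$. The first factor has squared Frobenius norm $\mathbb E\langle\phi,\phi'\rangle^2\langle u,u'\rangle^2=O(d^{-3})$. Thus $\|N_0\|_{op}=O(d^{-5/2})$.

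By (3), the inequality $e^x-1\le xe^x$, Cauchy–Schwarz and (4),
$$\mathbb E_{\mathbb Q}\|N_T-N_0\|_F^2\le\mathbb E\big[\langle\phi,\phi'\rangle^2\rho^2(e^{\bar A|\rho|}-1)\big]\le C\bar A\big(\mathbb E\langle\phi,\phi'\rangle^4\rho^6\big)^{1/2}=O(\bar Ad^{-5}).$$
Doob's inequality now shows that, w.h.p. under $\mathbb Q$,
$$\sup_{s\le T}\|N_s\|_{op}<\nu:=\bar A^{1/2}d^{-5/2}\log d .\tag{5}$$

**Step 3: A Discounted Matrix Supermartingale.** Put $w_s=L_se^{-I_s/\bar A}$ and $M_s=\int w_s\,\phi\phi^\top d\pi_1$. Itô's formula gives
$$dM_s=\sum_{j\le D}C_j\,d\mathsf B^{(j)}_s-\frac{F}{\bar A}\,ds,\qquad C_j=\int w_s\bar a_s\theta_j\,\phi\phi^\top d\pi_1,\qquad F=\int w_s\bar a_s^2\,\phi\phi^\top d\pi_1 .$$
For $y\in\mathbb R^D$, Cauchy–Schwarz and $w_s\le L_s$ give
$$\sum_j\|C_jy\|^2=\sup_{\|\Psi\|=1}\Big(\int w_s\bar a_s\langle\phi,y\rangle\langle\Psi,\phi\otimes\theta\rangle\,d\pi_1\Big)^2\le\|N_s\|_{op}\;y^\top Fy .$$
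That is, $\sum_jC_j^2\preceq\|N_s\|_{op}F$.

The second derivative of $\operatorname{tr}e^{X}$ in a symmetric direction $C$ is at most $\operatorname{tr}(e^XC^2)$, because $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. Take $\eta=2/(\bar A\nu)$. While $\|N_s\|_{op}\le\nu$, the drift of $\operatorname{tr}e^{\eta M_s}$ is at most
$$\operatorname{tr}\Big[e^{\eta M_s}\Big(\frac{\eta^2}2\sum_jC_j^2-\frac\eta{\bar A}F\Big)\Big]\le0 .$$
Stopped when $\|N_s\|_{op}$ reaches $\nu$, this process is a nonnegative supermartingale. Its initial value is at most $d^2e^{\eta\|M_0\|_{op}}$, and $\|M_0\|_{op}=2/(d(d+2))$.

Markov's inequality and (5) give $\|M_T\|_{op}\le2d^{-2}+3\eta^{-1}\log d$ w.h.p. Since $L_T\le e\,w_T$, the event
$$\mathcal G=\Big\{\Big\|\int L_T\,\phi\phi^\top d\pi_1\Big\|_{op}\le\Gamma d^{-2}\Big\}$$
has $\mathbb Q$-probability $1-o(1)$.

**Step 4: Returning to the Planted Law.** The event $\mathcal G$ depends only on $\mathsf B$. By (3) and (4), the density $\int L_T\,d\pi_1$ of the law of $\mathsf B$ is bounded in $L^2(\mathbb Q)$. Hence $\bar{\mathbb P}(\mathcal G)\to1$. Finally,
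$$\bar{\mathbb E}\big[\mathbf 1_{\mathcal G}\,d^2\langle S,\phi\rangle^2\big]=d^2\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal G}\int L_T\langle S,\phi\rangle^2d\pi_1\Big]\le\Gamma .$$
Intersect $\mathcal G$ with the corresponding event for $v$. ∎

**Lemma 4 (Slow Intervals at Rank One).** Under $\pi_1$, the interval $[\alpha,\beta]$ is slow if $\beta-\alpha<(1-\beta)/2$. Moreover, w.h.p., $\langle W_t,\theta\rangle^2\le2d^{\beta-1}$ for all $t\le T$ with $A_t\le d^\beta$.

*Proof.* The hypothesis allows us to choose $K=d^k$ with $\max(0,(3\beta-1)/2)<k<\alpha$. Then $\Gamma/K\to0$. Split $W_t=W_t^++W_t^-$, where $W_t^+$ retains the singular values above $K^{-1/2}$. All expectations below are restricted to $\mathcal G\cap\{A_t\le d^\beta\}$.

**Step 1: Large Singular Values.** Let $S=(W_t^+W_t^{+\top})^{1/2}$ and $S'=(W_t^{+\top}W_t^+)^{1/2}$. Both have Frobenius norm at most $1$ and trace at most $\sqrt K$. By Cauchy–Schwarz,
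$$(u^\top W_t^+v)^2\le(u^\top Su)(v^\top S'v)\le\tfrac12(u^\top Su)^2+\tfrac12(v^\top S'v)^2 .$$
Lemma 3 therefore gives $\mathbb E\,d^2\langle W_t^+,\theta\rangle^2\le2K+2\Gamma$.

**Step 2: Small Singular Values.** The matrix $W_t^-W_t^{-\top}$ has trace at most $1$ and squared Frobenius norm at most $1/K$. By Lemma 3, $d\|W_t^{-\top}u\|^2\le1+\Delta_t$ for some $\Delta_t\ge0$ with $\mathbb E\Delta_t^2\le\Gamma/K$.

Let $\zeta_t=\sqrt d\,u^\top W_t^-v/\|W_t^{-\top}u\|$, with $0/0=0$. Under $\mathbb Q$, the vector $v$ is uniform and independent of $(u,W_t)$. So $\mathbb Q(|\zeta_t|\ge z)\le2e^{-z^2/2}$. By Lemma 1, w.h.p.,
$$d^2\langle W_t^-,\theta\rangle^2\le(1+o(1))(1+\Delta_t)\max(A_t,d^\alpha)\quad\text{whenever }A_t\le d^\beta .$$

**Step 3: Assembly.** Use $(x+y)^2\le(1+1/\log d)x^2+(1+\log d)y^2$. The inequality of Definition 2 holds with
$$g_t=o(1)+2\Delta_t,\qquad h_t=(1+\log d)\,d^2\langle W_t^+,\theta\rangle^2,$$
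both set to zero when $A_t>d^\beta$. By (2) and Markov's inequality, w.h.p. $\sum g_t=o(T_*)$ and $\chi\sum h_t\le d^{k+o(1)}\le d^\alpha$.

For the last assertion, apply Lemma 1 to $\zeta_t$ with $W_t$ in place of $W_t^-$, and use $\|W_t^\top u\|\le1$. ∎

## C Polynomial Rank: A Cavity Argument

We use the following published facts. Suppose a probability measure proportional to $e^f$ on a compact Riemannian manifold satisfies $\mathrm{Ric}-\nabla^2f\succeq c>0$. The Bakry–Émery criterion [2] gives $\operatorname{Var}g\le c^{-1}\mathbb E|\nabla g|^2$ and a logarithmic Sobolev inequality. By [1], the latter implies
$$\|g-\mathbb Eg\|_q\le C\sqrt{q/c}\,\big\||\nabla g|\big\|_q\qquad(q\ge2).\tag{6}$$

**Lemma 5 (Linearly Tilted Spheres).** Let $p=(1-o(1))d$, and let $H\in\mathbb R^{p\times p}$ have $\|H\|_{op}=o(d)$. Let $\mu_H\propto e^{u^\top Hv}$ on $S^{p-1}\times S^{p-1}$, and put $m(H)=\mathbb E_{\mu_H}uv^\top$. Then
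$$\|m(H)\|_F\le(1+o(1))\|H\|_F/d^2 .$$
Moreover, for $\|W\|_F\le1$ and $z\ge0$,
$$\mu_H\big(d\,|\langle W,uv^\top-m(H)\rangle|\ge z\big)\le Ce^{-z/C}.$$

*Proof.* The Ricci curvature is $p-2$. The Hessian of $u^\top Hv$ in a tangent direction $(x,y)$ is $2x^\top Hy-(\|x\|^2+\|y\|^2)u^\top Hv$. The criterion therefore holds with $c=p-2-2\|H\|_{op}=(1-o(1))d$. The symmetry $(u,v)\mapsto(-u,-v)$ shows that $u$ and $v$ are centered. Hence $\mathbb Euu^\top\preceq I/c$ and $\mathbb Evv^\top\preceq I/c$.

By rotational symmetry, $\mathbb E[u\mid v]=k(v)Hv$ for a scalar $k(v)$. Integration by parts on the sphere gives $(p-1)\mathbb E[u\mid v]=\mathbb E[(I-uu^\top)Hv\mid v]$, so $0\le k(v)\le1/(p-1)$. Thus $m(H)=H\,\mathbb E[k(v)vv^\top]$ has Frobenius norm at most $\|H\|_F/((p-1)c)$.

For $g=u^\top Wv$ we have $|\nabla g|\le\|Wv\|+\|W^\top u\|$. Each summand is $1$-Lipschitz with mean at most $c^{-1/2}$. By (6), its $L^q$ norm is $O(\sqrt{q/d})$. A second application of (6) gives $\|g-\mathbb Eg\|_q=O(q/d)$, which implies the tail bound. ∎

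**Lemma 6 (Slow Intervals at Polynomial Rank).** Let $\theta\sim\pi_n$ with $n=\lfloor d^\varrho\rfloor$ and $0<\varrho<1$. Suppose that either $\beta<\varrho$, or $\varrho<\alpha<\beta<1+\varrho$. Then w.h.p.
$$X_t^2\le(1+o(1))\max(A_t,d^\alpha)\quad\text{for all }t\le T\text{ with }A_t\le d^\beta .$$
In particular, $[\alpha,\beta]$ is slow.

*Proof.* **Step 1: Energies Below the Rank.** Suppose $\beta<\varrho$. Realize $U,V$ as the polar factors of independent standard Gaussian $d\times n$ matrices $P,P'$. Then $\mathbb E[P\mid U]=cU$, where $c$ is the mean singular value of $P$. By [6], $c\ge\mathbb E\sigma_{\min}(P)\ge\sqrt d-\sqrt n$.

Let $W$ be fixed, with singular values $w_j$ and $\|W\|_F\le1$. For $z^2\le2d^\beta=o(n)$, Jensen's inequality gives
$$\mathbb Ee^{zd\langle W,\theta\rangle}\le\mathbb E\exp\frac{zd\langle W,PP'^\top\rangle}{c^2\sqrt n}=\prod_j\Big(1-\frac{z^2d^2w_j^2}{c^4n}\Big)^{-n/2}\le e^{(1+o(1))z^2/2}.$$
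Chernoff's bound and Lemma 1 with $\zeta_t=X_t$ finish this case.

**Step 2: The Cavity Model.** Now suppose $\varrho<\alpha<\beta<1+\varrho$. Fix $i\le n$ and condition on $(u_j,v_j)_{j\ne i}$. Write $\theta=\theta^\circ+\vartheta/\sqrt n$, where $\vartheta=u_iv_i^\top$. The vectors $u_i,v_i$ are independent and uniform on the unit spheres of two subspaces of dimension $p=d-n+1$. Let $\Pi$ project matrices onto the corresponding $p\times p$ block.

Starting from $H_0=0$, define the following functions of the observations:
$$\tilde a_t=\sqrt\chi\,d\,\Big\langle W_t,\theta^\circ+\frac{m(H_t)}{\sqrt n}\Big\rangle+b_t,\qquad H_{t+1}=H_t+\frac{\tilde a_t\,\Pi Y_t}{\sqrt n},\qquad s_t=\frac1n\sum_{l<t}\tilde a_l^2 .$$
With $e_t=d\langle W_t,\vartheta-m(H_t)\rangle$, we have
$$a_t-\tilde a_t=\sqrt{\chi/n}\;e_t .\tag{7}$$

Let $\mathbb Q_i$ be the law under which $Y_t=\tilde a_t\theta+Z_t$. Given the observations, $\tilde a_t$ does not depend on $\vartheta$, and $\|\theta\|_F=1$ always. The posterior of $(u_i,v_i)$ at time $t$ under $\mathbb Q_i$ is therefore exactly $\mu_{H_t}$.

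**Step 3: Estimates in the Cavity Model.** The coefficients $\tilde a_t$ are predictable. So under $\mathbb Q_i$ we may write $H_t=s_t\vartheta+\mathsf B(s_t)$ for a standard $p\times p$ Brownian motion $\mathsf B$.

Put $\bar s=4d^\beta/n=o(d)$. With overwhelming probability, for all $s\le\bar s$,
$$\|\mathsf B(s)\|_{op}\le3\sqrt{d\bar s},\qquad\|\mathsf B(s)\|_F\le(1+o(1))\,d\sqrt{s+1}.$$
Both bounds follow from Lévy's maximal inequality and Gaussian concentration. Apply them at time $\bar s$ for the first bound, and at the times $(1+1/\log d)^k$, $k\ge0$, for the second.

On this event, $s_t\le\bar s$ implies $\|H_t\|_{op}=o(d)$ and $\|H_t\|_F\le(1+o(1))d\sqrt{s_t+1}$. Lemma 5 and a union bound now show that, with overwhelming $\mathbb Q_i$-probability,
$$|e_t|\le\log^2d\quad\text{and}\quad d\,\|m(H_t)\|_F\le(1+o(1))\sqrt{s_t+1}\tag{8}$$
for all $t\le T$ with $s_t\le\bar s$. Let $\mathcal E_i$ be the event that (8) fails at some such $t$.

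**Step 4: Transfer to the True Model.** Stop at the first failure of (8), or at time $T$. Since $s_t$ is nondecreasing, $\mathcal E_i$ is determined by $\theta$ and the observations before this stopping time. Up to that time, (7) and (2) give
$$\sum_l(a_l-\tilde a_l)^2\le\chi T\log^4d\,/\,n\le1 .\tag{9}$$
The stopped likelihood ratio $d\mathbb P/d\mathbb Q_i$ thus has second moment at most $e$. By Cauchy–Schwarz, $\mathbb P(\mathcal E_i)\le\sqrt{e\,\mathbb Q_i(\mathcal E_i)}$. So w.h.p. under $\mathbb P$, none of $\mathcal E_1,\dots,\mathcal E_n$ occurs.

**Step 5: Summing the Components.** Work on that event. We show by induction that (8) holds for every $i$ as long as $A_t\le d^\beta$. If it holds before time $t$, then (9) and the triangle inequality give $\sqrt{ns_t}\le\sqrt{A_t}+1$. Hence $s_t\le\bar s$, and (8) holds at time $t$.

Consequently,
$$|X_t|\le\frac1{\sqrt n}\sum_id\,|\langle W_t,u_iv_i^\top\rangle|\le(1+o(1))\big(\sqrt{A_t}+1+\sqrt n\big)+\sqrt n\log^2d .$$
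Since $n\log^4d=o(d^\alpha)$, the claim follows. ∎

## D Proofs of the Main Results

**Proof of Theorem 1.** It suffices to treat subsequences along which $\log r/\log d\to\varrho_0\in[0,1]$. The condition $T\ge0$ forces $\gamma+\varepsilon\le1$. Put $\delta=\varepsilon/10$ and $\alpha_1=\gamma(1+\varrho_0)+\delta$. The hypothesis of Lemma 2 on $(b_t)$ then holds.

- If $\varrho_0\le2\delta$, use $\pi_1$. Divide $[\alpha_1,1-\delta]$ into finitely many intervals shorter than $\delta/2$. They are slow by Lemma 4.
- Otherwise, use $\pi_n$ with $\varrho=\varrho_0-\delta$, so that $n\le r$ for large $d$. Take the nondegenerate components of $[\alpha_1,1+\varrho-\delta]\setminus(\varrho-\delta,\varrho+\delta)$. They are slow by Lemma 6.

In both cases the total length is at least $(1-\gamma)(1+\varrho_0)-5\delta$. On the other hand,
$$T\log(1+\chi)\le\big((1-\gamma)(1+\varrho_0)-10\delta+o(1)\big)\log d .$$
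By Lemma 2, $A_T<d^{\beta_J}$ w.h.p., where $\beta_J$ is the last endpoint. Lemma 4 or Lemma 6, applied to the last interval, then gives $\max_{t\le T}\langle W_t,\theta\rangle^2\le2d^{-\delta}$. An exit by time $T$ therefore has $\mathrm{al}<d^{-\varepsilon/30}$.

Under either prior, the squared row norms of $U$ and $V$ have the $\mathrm{Beta}(n/2,(d-n)/2)$ law. W.h.p. they are all at most $C(r+\log d)/d$. Averaging over the incoherent $\theta$ yields the required instance. ∎

**Proof of Theorem 2.** Normalize $r_0=1$ and write $W_t=y_t\theta+W_t^\perp$. Step 2 of Algorithm 1 becomes
$$W_{t+1}=(1+\bar\chi)^{-1/2}\Big(W_t+\bar\chi y_t\theta-\frac{R\sqrt{\bar\chi}}d\,(Z_t+\sqrt\kappa\,\xi_t\theta)\Big).$$
For the analysis, continue this recursion after the exit.

The process $W_t^\perp$ is stationary, with law $N(0,R^2I/D)$ on $\theta^\perp$. W.h.p., $\|W_t^\perp\|_F^2\le(1+R^2)/2$ throughout any polynomial horizon. The variable $y_t$ is a centered Gaussian with variance $R^2V_t/D$. For $\kappa=0$,
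$$V_0=1,\qquad V_{t+1}=(1+\bar\chi)V_t+\frac{\bar\chi}{1+\bar\chi},\qquad\text{so}\qquad(1+\bar\chi)^t\le V_t\le2(1+\bar\chi)^t .$$
The lower bound also holds for $\kappa>0$. By concavity, $\log(1+\bar\chi)\ge R^2\log(1+\chi)$.

**(a)** At the stated time, $V_t\ge D^{(1+\varepsilon)/(1+\varepsilon/2)}$. So $|y_t|>1$ w.h.p., and the exit has occurred. At the exit, $\mathrm{al}^2\ge1-(1+R^2)/2\ge\varepsilon/6$.

**(b)** Let $t_1$ be the time in step 3. For large $d$ we have $t_1+1\le(1+\varepsilon)T_*$ and
$$rd\log d\le V_{t_1}\le2(1+\chi)\,rd\log d=o(D).$$
Doob's inequality for the martingale $(1+\bar\chi)^{-t/2}y_t$ gives $\max_{t\le t_1}|y_t|=o(1)$ w.h.p. Thus no exit occurs by time $t_1$.

W.h.p., $\|W_{t_1}^\perp\|_{op}\le3/\sqrt d$. The best rank-$r$ approximation $\widehat W$ is within $2\|W_{t_1}^\perp\|_{op}$ of $y_{t_1}\theta$ in operator norm, and their difference has rank at most $2r$. Hence
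$$\|\widehat W-y_{t_1}\theta\|_F\le6\sqrt{2r/d}.$$
The standard deviation of $y_{t_1}$ is at least $R\sqrt{r\log d/d}$. The relative error therefore tends to zero in probability.

**(c)** Apply the same truncation bound to $\sqrt\kappa\,\xi_0\theta+Z_0$. W.h.p., the error is at most $6\sqrt{2rd}=o(\sqrt\kappa\,|\xi_0|)$. ∎

**Proof of the Corollaries.** In Corollary 1, $\chi=9\lambda^2r_0^2/(B^2d)$, which gives the formula for $T_*$. The noise bound is $\mathbb P(\|Z_t\|_{op}>3\sqrt d)\le e^{-d/2}$ [6]. Muon commutes with the maps $W\mapsto O_1WO_2^\top$ for orthogonal $O_1,O_2$, and these maps preserve the law of $Z_t$. The law of $(\tau_{\rm esc},\mathrm{al})$ is therefore the same for all rank-one $\theta$.

For the impossibility in Corollary 2, apply Theorem 1 with $\gamma=1-c/2$, $\varepsilon=c/4$ and bounded $T$. The two positive statements are Theorem 2(c) and Theorem 2(a). ∎
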